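\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\len}{len}
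\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\pin}{pin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Conn}{Conn}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Preparing Shattered Gibbs States of a Quantum Spin Glass\\ up to the Critical Transverse Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Shutty, Sellke and Jordan showed that algorithms built on Gaussian elimination sample sparse classical spin glasses inside the shattered phase. They asked whether a similar barrier can be crossed for quantum Hamiltonians. We give a noncommuting example where it can. Take the Ising $k$-spin glass with $\alpha N$ random clauses, $\alpha\ge1$, and add a transverse field $\Gamma>0$. Suppose that $\tanh\beta<1/\alpha$, and that $\Gamma$ is below the critical value given by $\cosh(\beta\Gamma_c)=(\cosh\beta)^\alpha$. For every sufficiently large fixed $k$, we prepare the Gibbs state in quantum polynomial time with vanishing expected trace distance. In the same range the state is shattered, local channels that fix it mix exponentially slowly, and stable algorithms have Wasserstein error at least a constant that does not depend on $k$. The last bound cannot be extended to stronger fields: for $\Gamma>\Gamma_c$, a fixed product state has error tending to zero as $k\to\infty$.
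\end{abstract}

\tableofcontents

\section{Introduction}

A Gibbs measure is shattered when its mass is spread over exponentially many small, distant clusters. Shattering traps local Markov chains. It also defeats stable algorithms, whose output changes little when the input is perturbed. Zhou, Shutty, Sellke and Jordan~\cite{ZSSJ26} proved that it need not defeat all efficient algorithms. For random Max-$k$-XORSAT with $\alpha N$ clauses and large $k$, both Decoded Quantum Interferometry (DQI)~\cite{JSW25} and a version of Prange's algorithm~\cite{Pra62} sample whenever $\tanh\beta<1/\alpha$, although shattering begins at $\beta=o_k(1)$. The nonlocal step, Gaussian elimination, matters here: on random regular instances, local quantum decoders stop at the reconstruction threshold~\cite{JNZ26,ACF26}.

Glassiness also obstructs stable algorithms for noncommuting Hamiltonians~\cite{ZKA25}. The last open question of~\cite{ZSSJ26} asks whether Hamiltonian DQI can get past barriers of that kind. The efficient instances of Hamiltonian DQI that we know of are close to commuting, in that the anticommutation graph of the terms has components of size $O(\log N)$~\cite{SLS25,BGL26,PQF26}. This includes the work closest to ours, by Piveteau, Quek and Franco Garrido~\cite{PQF26}, who treat spin glasses with a small density of noncommuting defects. Linear algebra alone cannot remove this restriction, since noncommuting Hamiltonians can be NP-hard even when their terms have no redundancy~\cite{HS26}.

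In this work we add a uniform transverse field $\Gamma$ to the model of~\cite{ZSSJ26}. This is the standard quantum version of XORSAT (see e.g.~\cite{JKSZ10}), and its anticommutation graph has a giant component. For large $k$ one expects it to resemble the quantum random energy model, in which a first-order transition at a field $\Gamma_c$ leads to a quantum paramagnet~\cite{Gol90,MW20,KMW25}. Slow mixing of Davies dynamics for the latter model was recently studied in~\cite{DM26}.

We show that, for large $k$, the algebraic method survives all the way to $\Gamma_c$ with no loss in temperature. Whenever $\tanh\beta<1/\alpha$ and $\Gamma<\Gamma_c$, the Gibbs state can be prepared in polynomial time (Theorem~\ref{thm:prep}), even though it is shattered and out of reach of stable algorithms (Theorem~\ref{thm:hard}). Above $\Gamma_c$, no such obstruction holds uniformly in $k$ (Theorem~\ref{thm:para}). To our knowledge, this is the first efficient preparation of a shattered Gibbs state of a transverse-field spin glass.

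Our algorithm is not an instance of Hamiltonian DQI. It applies the Prange step of~\cite{ZSSJ26} to imaginary-time paths. It first samples the quantum fluctuations without looking at the signs of the clauses. It then finds a cluster to carry those fluctuations by solving a linear system. Finally, it restores the coherences inside that cluster. The first and last stages need samplers for path measures in which a second phase competes, so our analysis cannot assume worst-case decay of correlations. The main technical step is a percolation estimate for two replicas that holds on average (Proposition~\ref{prop:clusters}).

\section{Main Results}

\begin{definition}[Transverse-field Erd\H{o}s--R\'enyi ensemble]
Fix $\alpha\ge1$ and $k$, and put $D=\alpha k$ and $M=\lfloor\alpha N\rfloor$. Let $e_1,\dots,e_M$ be uniform $k$-subsets of $[N]$ and let $J_1,\dots,J_M$ be uniform signs, all independent. With $\chi_a(z)=\prod_{i\in e_a}z_i$ for $z\in\{\pm1\}^N$, set
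\begin{equation}
H_0(z)=-\sum_{a=1}^M J_a\chi_a(z),\qquad H=H_0-\Gamma\sum_{i=1}^N X_i ,
\end{equation}
where $H_0$ acts diagonally and $X_i$ flips qubit $i$. The Gibbs state is $\rho_H=e^{-\beta H}/\Tr e^{-\beta H}$, and its diagonal is $\mu_H(z)=\bra z\rho_H\ket z$.
\end{definition}

The classical part $H_0$ is exactly the ensemble of~\cite{ZSSJ26}. We work in the range
\begin{equation}\label{eq:range}
\beta>0,\qquad \theta:=\tanh\beta<\frac1\alpha,\qquad 0<\Gamma<\Gamma_c:=\frac1\beta\cosh^{-1}\big((\cosh\beta)^\alpha\big).
\end{equation}
For example, $\alpha=3$ and $\beta=0.3$ give $\Gamma_c\approx1.76$. In all statements $k$ is fixed and $N\to\infty$.

\begin{theorem}[Gibbs state preparation]\label{thm:prep}
Assume \eqref{eq:range} and $k\ge k_0(\alpha,\beta,\Gamma)$. There is a polynomial-time quantum algorithm whose output $\tilde\rho_H$ satisfies $\EE\|\tilde\rho_H-\rho_H\|_1\to0$. There is also a polynomial-time classical algorithm that samples $\mu_H$ with vanishing expected total variation error.
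\end{theorem}

To state the obstruction, we use the definitions of~\cite{ZSSJ26}. For laws $\mu,\mu'$ on $\{\pm1\}^N$, let $W_1(\mu,\mu')$ be the minimum of $\EE\|z-z'\|_1/N$ over couplings. Write $\cA(H)$ for the law of an algorithm's output, measured in the computational basis. The algorithm is \emph{$\iota$-stable} if $\EE W_1(\cA(H),\cA(H'))\le\iota$, where $H'$ is obtained by redrawing $(e_M,J_M)$.

We say that a quantum channel has \emph{range $\ell$} if it has Kraus operators $V$ with $\bra{z'}V\ket z=0$ whenever the Hamming distance $d_H(z,z')$ exceeds $\ell$. This holds if each $V$ acts on at most $\ell$ qubits.

\begin{theorem}[Shattering and its consequences]\label{thm:hard}
Assume \eqref{eq:range}. There are $\delta_0,\iota_*>0$, depending only on $\beta$, such that for every $k\ge k_0(\alpha,\beta,\Gamma)$ the following hold for some $c>0$.
\begin{enumerate}[label=(\alph*)]
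\item With high probability there are Hamming balls of radius at most $N/k$, with centers more than $\delta_0N$ apart, such that each ball has $\mu_H$-mass at most $e^{-cN}$ and their union has mass at least $1-e^{-cN}$.
\item With high probability, every channel of range $\delta_0N/8$ that fixes $\rho_H$ has mixing time at least $e^{cN}$.
\item Every $\iota_*$-stable algorithm satisfies $\liminf_{N}\EE W_1(\cA(H),\mu_H)\ge\iota_*$.
\end{enumerate}
\end{theorem}

The constant in (c) is independent of $k$ and $\Gamma$. In this form, the range of fields cannot be enlarged. Let $\rho_\times=\bigotimes_i e^{\beta\Gamma X_i}/(2\cosh\beta\Gamma)$, and let $\KL$ denote relative entropy.

\begin{theorem}[The barrier ends at $\Gamma_c$]\label{thm:para}
Let $\alpha\ge1$, $\beta>0$, $\Gamma>\Gamma_c$ and $\eps>0$. For $k\ge k_0(\alpha,\beta,\Gamma,\eps)$, with high probability $\KL(\rho_H\|\rho_\times)\le\eps N$. Hence the $0$-stable algorithm that always outputs $\rho_\times$ has $\limsup_N\EE W_1(\cA(H),\mu_H)\le\sqrt{2\eps}$.
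\end{theorem}

\begin{remark}
We do not compute $k_0$, and the exponent of the running time grows with $k$. We claim no quantum advantage for sampling $\mu_H$, since Theorem~\ref{thm:prep} does this classically.
\end{remark}

Theorem~\ref{thm:prep} is proved in Section~\ref{sec:alg}, using a mixing estimate from Section~\ref{sec:mix}. Theorems~\ref{thm:hard} and~\ref{thm:para} are proved in Section~\ref{sec:shatter}. We leave three questions open.
\begin{enumerate}
\item Is there an analogue for Hamiltonians with a sign problem, such as random Pauli ensembles? Our proofs need positive path weights.
\item Can the thermofield double be prepared in the range \eqref{eq:range}? This would bring the algorithm closer to Hamiltonian DQI.
\item Can $\rho_H$ be prepared in trace distance for all $\Gamma>\Gamma_c$ and large $k$?
\end{enumerate}

\section{Gibbs State Preparation by Gaussian Elimination}\label{sec:alg}

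\paragraph{Conventions.} We assume \eqref{eq:range} unless stated otherwise. Constants $C$ depend only on $(\alpha,\beta,\Gamma)$ and may change between occurrences. Rates $c>0$ may also depend on $k$. We take $k$ large and then $N$ large.

For $A\subseteq[N]$, let $\partial A$ be the set of clauses that meet $A$, and let $\odd(A)$ be the number of clauses that meet $A$ in an odd number of spins. We call $A$ \emph{connected} if it is connected under the relation of sharing a clause. A hypergraph is \emph{typical} if it satisfies \eqref{eq:rank} and the conclusions of Lemmas~\ref{lem:graph} and~\ref{lem:confine}. This happens with high probability.

\subsection{Paths and the Planted Model}

Let $n$ be even with $N^3\le n\le e^{N/k^2}$. The algorithm uses $n=2N^3$. Put $\tau=\beta/n$, $w=\tanh(\tau\Gamma)$ and
\[
\Theta=e^{-\tau H_0/2}(I+wX)^{\otimes N}e^{-\tau H_0/2},\qquad Z_J=\Tr\Theta^n,\qquad \rho_n=\Theta^n/Z_J .
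\]
Since $\|\Theta-I+\tau H\|=O(\tau^2N^2)$, we have $\Theta=e^{-\tau H_n}$ with $\|H_n-H\|=O(N^2/n)$. As $\KL(\rho_H\|\rho_n)\le2\beta\|H_n-H\|$, Pinsker's inequality gives
\begin{equation}\label{eq:trotter}
\|\rho_n-\rho_H\|_1=O(N/\sqrt n),\qquad\text{and also}\qquad Z_J=(1+o(1))\Tr e^{-\beta H}.
\end{equation}

A \emph{path} is a map $\omega:\ZZ_n\to\{\pm1\}^N$. Let $K(\omega)=\sum_td_H(\omega(t),\omega(t+1))$ be its number of jumps. Then $Z_J$ is the sum over paths of
\[
W_J(\omega)=w^{K(\omega)}\exp\Big(-\tau\sum_tH_0(\omega(t))\Big).
\]
For a fixed hypergraph, the \emph{planted model} is the law $\PP(J,\omega)\propto W_J(\omega)$. Under $\PP$, the law of $\omega(0)$ given $J$ is the diagonal of $\rho_n$.

We describe paths relative to a reference string $\sigma\in\{\pm1\}^N$. Put
\begin{gather*}
T_i=\{t:\omega_i(t)\ne\sigma_i\},\qquad A_t=\{i:t\in T_i\},\\
y_a=J_a\chi_a(\sigma),\qquad s_a=\tau\,\#\{t:|e_a\cap A_t|\text{ is odd}\}.
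\end{gather*}
For $U\subseteq\ZZ_n$, let $\len U=\tau|U|$, and let $j(U)$ count the $t$ for which exactly one of $t,t+1$ lies in $U$. Then
\begin{equation}\label{eq:weight}
W_J(\omega)=w^{\sum_ij(T_i)}\exp\Big(\sum_ay_a(\beta-2s_a)\Big).
\end{equation}

Let $\cR$ contain one set from each complementary pair of subsets of $\ZZ_n$, chosen to have length at most $\beta/2$. Every path has a unique description $(\sigma,T)$ with $T=(T_i)\in\cR^N$. In this description, $\sigma$ is uniform under $\PP$ and independent of $(y,T)$. The law $\pi_w$ of $(y,T)$ is proportional to \eqref{eq:weight}, and the marginal of $T$ is
\begin{equation}\label{eq:nu}
\nu_w(T)=\frac{w^{\sum_ij(T_i)}}{\Xi(w)}\prod_a\frac{\cosh(\beta-2s_a)}{\cosh\beta}.
\end{equation}
The term with all $T_i=\emptyset$ shows that $\Xi(w)\ge1$. For uniform $J$ we have $\EE_JZ_J=2^N(\cosh\beta)^M\,\Xi(w)$.

We will sample from two kinds of law:
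\begin{itemize}
\item the \emph{free laws} $\pi_{w'}$, for $0<w'\le w$;
\item the \emph{pinned laws} $\PP(\,\cdot\mid\cD_m)$ on paths, where $\cD_m=(J,\omega(0),\omega_1(n/2),\dots,\omega_m(n/2))$ and $0\le m\le N$.
\end{itemize}
Let $L=\lceil\ln N\rceil$. A \emph{block} is a connected set $A$ of at most $L$ spins. The \emph{block dynamics} updates each block at rate one. An update resamples the trajectories of the spins in $A$ from their conditional law. In the free case it resamples the signs $(y_a)_{a\in\partial A}$ along with them.

For each choice of these signs, the trajectories form a chain of $n$ time slices with $2^{|A|}$ states per slice, which transfer matrices handle. In the free case we first ignore the constraint $T_i\in\cR$. We then restore it by complementing $T_i$ and negating $y_a$ for $a\in\partial\{i\}$, which preserves \eqref{eq:weight}. So, by Lemma~\ref{lem:graph}\ref{G4}, polynomially long runs can be simulated in polynomial time. Rounding and truncating the number of updates cause exponentially small errors, which we omit.

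\begin{proposition}[Mixing from a typical start]\label{prop:mix}
Fix a typical hypergraph and $n=2N^3$. Let $\pi$ be a free or pinned law, and let $P(x,\cdot)$ be the law of its block dynamics at time $N^{24}$, started at $x$. Then
\[
\EE_{x\sim\pi}\,d_\TV(P(x,\cdot),\pi)\le N^{-8},
\]
where in the pinned case we also average over $\cD_m$ drawn from $\PP$.
\end{proposition}

\subsection{Sampling a Path}

\paragraph{Stage 1: the fluctuations.} Put $w_0=1/(N^2n)$. Since $\Xi(w_0)\le(1+w_0)^{Nn}$, the law $\pi_{w_0}$ is within $1/N$ of the law in which all $T_i$ are empty and the $y_a$ are i.i.d.\ with mean $\theta$. Start from the latter law. Raise the parameter from $w_0$ to $w$ in $O(N^4\ln N)$ steps, each by a factor of at most $1+1/(Nn)$, and apply $P$ after each step.

A path has at most $Nn$ jumps, so each law is at most $e$ times the next one. By Proposition~\ref{prop:mix}, each step adds at most $eN^{-8}$ to the error. We obtain $T$ with law $o(1)$-close to $\nu_w$. This stage does not read $J$.

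\paragraph{Stage 2: the cluster.} Include each clause $a$ in a set $S$ independently, with probability $\theta_a=|\tanh(\beta-2s_a)|$. By Gaussian elimination, draw a uniform solution $\sigma$ of
\begin{equation}\label{eq:system}
J_a\chi_a(\sigma)=\sgn(\beta-2s_a)\qquad(a\in S),
\end{equation}
taking any $\sigma$ if there is none. Output the path $\omega$ described by $(\sigma,T)$.

Let $\eps_G$ be the probability, given the hypergraph, that the clauses in a $\theta$-random subset are linearly dependent over $\FF_2$. It is shown in~\cite[Section 3.2 and Appendix B]{ZSSJ26}, from the rank threshold of~\cite{COKKR24}, that $\EE\eps_G\to0$ when $\theta<1/\alpha$ and $k$ is large. Thus with high probability
\begin{equation}\label{eq:rank}
\eps_G=o(1).
\end{equation}

\begin{lemma}\label{lem:prange}
Let $w>0$ be arbitrary. If $J$ is uniform and $T\sim\nu_w$ is independent of $J$, then the law of $(J,\omega)$ produced by Stage 2 is within $\eps_G$ of $\PP$ in total variation. In particular, the $J$-marginal of $\PP$ is within $\eps_G$ of uniform.
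\end{lemma}

\begin{proof}
Expand each factor of \eqref{eq:weight} as
\[
e^{y_a(\beta-2s_a)}=\cosh(\beta-2s_a)\Big[(1-\theta_a)+2\theta_a\mathbf 1\{y_a=\sgn(\beta-2s_a)\}\Big].
\]
Extend $\PP$ by recording the set $S$ of clauses that take the second term. Summing over $(J,\sigma)$ shows that $(T,S)$ has the same law as in the algorithm. Given $(T,S)$, the pair $(J,\sigma)$ is uniform among the solutions of \eqref{eq:system}.

If the clauses of $S$ are linearly independent, every $J$ admits $2^{N-|S|}$ solutions. The two conditional laws of $(J,\sigma)$ then agree. Since $\theta_a\le\theta$ for every $T$, independence fails with probability at most $\eps_G$.
\end{proof}

Together with \eqref{eq:trotter}, this shows that the law of $\omega(0)$ given $J$ is $o(1)$-close to $\mu_H$ on average. This is the classical part of Theorem~\ref{thm:prep}.

\subsection{Restoring the Coherences (Proof of Theorem~\ref{thm:prep})}

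We use the decomposition behind minimally entangled typical thermal states~\cite{Whi09}:
\begin{equation}\label{eq:metts}
\rho_n=\sum_z\bra z\rho_n\ket z\,\ket{\psi_z}\!\bra{\psi_z},\qquad \ket{\psi_z}=\frac{\Theta^{n/2}\ket z}{\|\Theta^{n/2}\ket z\|}.
\end{equation}
The matrix $\Theta$ is symmetric with nonnegative entries. Therefore $\braket{u|\psi_z}=\sqrt{p(u)}$, where
\[
p(u)=\PP\big(\omega(n/2)=u\mid J,\ \omega(0)=z\big).
\]
We prepare this state for $z=\omega(0)$ by conditional rotations~\cite{GR02}; see also~\cite{Vuo26} for their use on transverse-field models. We need estimates of $p_m(u_{<m})=p(u_m=1\mid u_{<m})$.

\paragraph{Stage 3: the coherences.} Consider the following classical procedure on input $u\in\{\pm1\}^N$. Let $\omega^{(0)}=\omega$ be the path from Stage 2. For $m=1,\dots,N$:
\begin{enumerate}
\item Draw $N^4$ independent paths from $P(\omega^{(m-1)},\cdot)$, for the law pinned by $(J,z,u_{<m})$.
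\item Let $q_m$ be the fraction of them in which spin $m$ equals $1$ at time $n/2$.
\item Let $\omega^{(m)}$ be the first of them in which that spin equals $u_m$. If there is none, set all later estimates to $1/2$ and stop.
\end{enumerate}
Draw the random bits of this procedure once and fix them. Then $q_m$ is an efficiently computable function of $u_{<m}$. These functions are the conditional probabilities of a law $q$. For each $m$ in turn, compute $q_m$ reversibly, rotate qubit $m$, and uncompute. The result is $\ket{\tilde\psi}=\sum_u\sqrt{q(u)}\ket u$, which is the output.

\begin{proof}[Proof of Theorem~\ref{thm:prep}]
We stop the algorithm after a fixed polynomial time, which is enough for typical hypergraphs. At a cost of $o(1)$, we may assume that the hypergraph is typical and that $(J,\omega)\sim\PP$. Draw $u\sim p$, independently of everything else given $(J,z)$. Coupling $p$ and $q$ one coordinate at a time gives
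\[
\EE\big[1-\braket{\tilde\psi|\psi_z}\big]\le\EE\,d_\TV(p,q)\le\sum_m\EE\,|p_m(u_{<m})-q_m(u_{<m})|.
\]

Compare the procedure with an ideal one. The ideal procedure uses exact independent samples in step 1, and draws $\omega^{(m)}$ from the next pinned law if step 3 finds no match. There, given $(J,z,u)$, each $\omega^{(m)}$ has exactly the law pinned by $(J,z,u_{\le m})$. Moreover, these data are distributed as $\cD_m$.

So Proposition~\ref{prop:mix} couples step 1 of the two procedures, except with probability $N^4\cdot N^{-8}$ per round. Step 3 of the ideal procedure finds no match with probability at most $2\max_{x\in[0,1]}x(1-x)^{N^4}\le2N^{-4}$. The procedures therefore agree throughout, except with probability $3N^{-3}$. In the ideal one, $\EE|p_m-q_m|\le N^{-2}$.

The sum above is thus $O(1/N)$. The theorem follows from \eqref{eq:metts}, \eqref{eq:trotter} and the accuracy of $\omega(0)$.
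\end{proof}

\section{Shattering and Hardness in a Transverse Field}\label{sec:shatter}

We first show that a typical path stays in a very small ball. We then show that this ball lies deep inside a well of $H_0$. Both facts are used again in Section~\ref{sec:mix}.

\subsection{Expansion and Free Energy}

Let $d_i$ be the degree of spin $i$, let $\bar d_i=\max(d_i,D)$, and let $\low(A)=\#\{i\in A:d_i<D/2\}$. Put $R=e^{-16}N/k$. The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:graph}
There is an absolute constant $\delta_1>0$ such that, for large $k$, the following hold with high probability.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} If $|A|\le R$, then $\odd(A)\ge\frac14\sum_{i\in A}\bar d_i-D\low(A)$.
\item\label{G2} If $N/k^2\le|A|\le\delta_1N$, then $\odd(A)\ge\frac16\min(k|A|,N)$ and $|\partial A|\le2D|A|$.
\item\label{G3} If $A$ is connected and $|A|\ge L$, then $\low(A)\le100|A|(\ln k)/k$.
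\item\label{G4} The sum of $2^{|\partial A|}$ over all blocks $A$ is $N^{O_k(1)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:free}
Let $\alpha\ge1$ and $\beta,\Gamma,\eps>0$ be arbitrary. For large $k$, with high probability,
\[
\frac1N\ln\Tr e^{-\beta H}\le\ln2+\max\{\alpha\ln\cosh\beta,\ \ln\cosh\beta\Gamma\}+\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:para}]
Let $\phi(x)=\ln\Tr e^{-\beta(H+xH_0)}-N\ln(2\cosh\beta\Gamma)$, which is convex. Since $\Tr\rho_\times H_0=0$, the Gibbs variational principle gives $\phi(0)\ge0$. Choose $x>0$ with $\cosh^\alpha((1+x)\beta)\le\cosh\beta\Gamma$. Lemma~\ref{lem:free}, applied at $((1+x)\beta,\Gamma/(1+x))$, gives $\phi(x)\le x\eps N$. Hence
\[
\KL(\rho_H\|\rho_\times)=\phi'(0)-\phi(0)\le\phi(x)/x\le\eps N .
\]
Measurement does not increase relative entropy. The last claim now follows from Marton's inequality~\cite{Mar86}, which states that $W_1(\mu,\mu')\le\sqrt{2\KL(\mu\|\mu')/N}$ for product laws $\mu'$.
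\end{proof}

\subsection{Confinement of Paths}

For $U\subseteq\ZZ_n$ let $g_\lambda(U)=w^{j(U)}e^{-\lambda\len U}$.

\begin{lemma}[One spin]\label{lem:spin}
Let $\lambda\ge1$. Then $\sum_{U\ne\ZZ_n}g_\lambda(U)\le e^{\beta\Gamma^2/\lambda}$. If $I\subseteq\ZZ_n$ is empty, a single point, or $\{0,n/2\}$, then $\sum_{U\supseteq I}g_\lambda(U)\le C\lambda^{-2|I|}$.
\end{lemma}

\begin{proof}
A proper subset is a union of maximal arcs, and an arc of $l$ points contributes the factor $w^2e^{-\lambda\tau l}$. Recall that $w\le\tau\Gamma$. The total weight of all arcs is at most $nw^2/(\lambda\tau)\le\beta\Gamma^2/\lambda$. This gives the first claim, in fact for every $\lambda>0$.

The arcs through a given point have total weight at most $w^2\sum_lle^{-\lambda\tau l}\le\Gamma^2/\lambda^2$. This handles the proper subsets in which the points of $I$ lie in distinct arcs. Every other $U\supseteq I$ has length at least $\beta/2$. Such sets contribute at most $e^{-\lambda\beta/4}\sum_Ug_{\lambda/2}(U)\le C\lambda^{-4}$.
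\end{proof}

We have $\cosh\beta-\cosh x\ge(\beta^2-x^2)/2$ for $|x|\le\beta$. At $x=\beta-2s_a$, the right side is $\tau^2$ times the number of pairs $(t,t')$ for which $|e_a\cap(A_t\triangle A_{t'})|$ is odd. Therefore
\begin{equation}\label{eq:cosh}
\prod_a\frac{\cosh(\beta-2s_a)}{\cosh\beta}\le\exp\Big(-\frac{\tau^2}{\cosh\beta}\sum_{t,t'}\odd(A_t\triangle A_{t'})\Big).
\end{equation}
Also, for $T_i\in\cR$,
\begin{equation}\label{eq:pairs}
\tau^2\,\#\{(t,t'):i\in A_t\triangle A_{t'}\}=2\len T_i\,(\beta-\len T_i)\ge\beta\len T_i .
\end{equation}
The \emph{diameter} of a path is $\diam=\max_{t,t'}|A_t\triangle A_{t'}|$. It does not depend on the reference.

\begin{lemma}[Confinement]\label{lem:confine}
Fix $\delta\in(0,1)$ and let $k$ be large depending on $\delta$. With high probability over the hypergraph, $\nu_{w'}(\diam>\delta N/k)\le e^{-cN}$ for all $w'\le w$ and all allowed $n$.
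\end{lemma}

We use this lemma for finitely many values of $\delta$, all determined by $(\alpha,\beta)$.

\begin{proof}
Let $\eta\le\delta_1$ be a small constant, depending only on $(\alpha,\beta,\Gamma)$, to be fixed below.

\emph{Diameters above $\eta N$.} Fix $\Gamma_+\in(\Gamma,\Gamma_c)$, and put $w_+=\tanh(\tau\Gamma_+)$ and $\eps=\frac\eta4\ln(\Gamma_+/\Gamma)$. Work for the moment at the field $\Gamma_+$. With high probability over the hypergraph, the bound of Lemma~\ref{lem:free} holds for at least half of all $J$. By Lemma~\ref{lem:prange}, $Z_J\ge\frac12\EE_JZ_J$ for all but a $2\eps_G$ fraction of $J$. Taking one $J$ with both properties and using \eqref{eq:trotter}, we get $\Xi(w_+)\le e^{2\eps N}$. Since $\diam\le K$ and $w/w_+\to\Gamma/\Gamma_+$,
\[
\nu_{w'}(\diam>\eta N)\le(w/w_+)^{\eta N}\,\Xi(w_+)\le e^{-cN}.
\]
This is the only place where we use $\Gamma<\Gamma_c$.

\emph{Diameter equal to $s\in[\delta N/k,\eta N]$.} Put $\lambda=\min(k,N/s)$. By \ref{G2}, every set $\Delta$ of size at most $s$ has $\odd(\Delta)\ge(\lambda|\Delta|-N/k)/6$. By \eqref{eq:nu}, \eqref{eq:cosh} and \eqref{eq:pairs},
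\[
\nu_{w'}(T)\le e^{CN/k}\prod_ig_{\lambda'}(T_i),\qquad\lambda'=\frac{\beta\lambda}{6\cosh\beta}.
\]
Here $\lambda'\ge1$ for small $\eta$ and large $k$. Some time $t$ has $|A_t|\ge\lceil s/2\rceil$. Sum over $t$ and over $\lceil s/2\rceil$ spins of $A_t$, and apply Lemma~\ref{lem:spin}. This gives
\[
\nu_{w'}(\diam=s)\le n\,e^{CN/\lambda}\Big(\frac{CN}{s\lambda^2}\Big)^{\lceil s/2\rceil}.
\]
For $s\ge N/k$ the right side is at most $ne^{Cs}(C\eta)^{s/2}$. For $s<N/k$ it is at most $ne^{Cs/\delta}(C/(\delta k))^{s/2}$. Both are at most $ne^{-s}$ once $\eta$ is small and $k$ is large. Sum over $s$ and use $n\le e^{N/k^2}$.
\end{proof}

\subsection{A Soft Overlap Gap}

The next lemma is a version for paths of the soft overlap gap property of~\cite{Ala26,ZSSJ26}. Let $h$ be the binary entropy in nats. Fix $\delta_0\le\min(\delta_1/2,1/4)$ with $h(2\delta_0)\le\theta^2/400$.

Order $\{\pm1\}^N$ by the value of $H_0$, breaking ties lexicographically. A \emph{center} of $H_0$ is a string that precedes all others within distance $\delta_0N$. Distinct centers are more than $\delta_0N$ apart. Let $H_0^-$ be $H_0$ without its last clause, and define its centers in the same way.

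\begin{lemma}\label{lem:gap}
Fix $\delta\in(0,1)$, a large $k$ and a typical hypergraph. With $\PP$-probability at least $1-e^{-cN}$, the path has diameter at most $\delta N/k$, and each of $H_0$ and $H_0^-$ has a center within distance $\delta N/k$ of $\omega(0)$. Moreover, $-\EE_\PP H_0(\omega(0))/M\ge\theta-\delta-o(1)$.
\end{lemma}

\begin{proof}
Let $\delta'=\theta\delta/(48\alpha\beta)\le\delta$. By Lemma~\ref{lem:confine} we may condition on a path of diameter at most $\delta'N/k$. Use the reference $\sigma=\omega(0)$. The $y_a$ are then independent, with means $\tanh(\beta-2s_a)\ge\theta-2s_a$. Applying \ref{G2} to a superset of $A_t$ gives $\odd(A_t)\le2\alpha\delta'N$. Hence $2\sum_as_a\le\theta\delta N/12$, which proves the last claim.

Let $z$ differ from $\sigma$ on a set $A$ of size $s\in[\delta N/k,2\delta_0N]$. Then $\frac12(H_0(z)-H_0(\sigma))$ is a sum of $\odd(A)\ge\delta N/6$ of the $y_a$. Its mean is therefore at least $\theta\odd(A)/2$. By Hoeffding's inequality, it is below $\theta\odd(A)/4$ with probability at most
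\[
e^{-\theta^2\odd(A)/32}\le e^{-\theta^2\min(ks,N)/192}.
\]
For large $k$ we have $\binom Ns\le e^{\theta^2\min(ks,N)/400}$ in this range. So, except with probability $e^{-cN}$, all these $z$ satisfy $H_0(z)>H_0(\sigma)+2$.

On this event, for either Hamiltonian, the first string in the ball of radius $2\delta_0N$ around $\omega(0)$ lies within $\delta N/k$ of $\omega(0)$. That string is a center.
\end{proof}

\subsection{From the Gap to Hardness (Proof of Theorem~\ref{thm:hard})}

Take the largest allowed $n$, so that $\|\rho_n-\rho_H\|_1\le e^{-cN}$ by \eqref{eq:trotter}. Fix $\delta=\theta e^{-2\beta}/10$ and a typical hypergraph.

\paragraph{(a) Shattering.} Use the balls of radius $\delta N/k$ around the centers of $H_0$. By Lemma~\ref{lem:gap} and Markov's inequality, they carry mass $1-e^{-cN}$ for most $J$ under $\PP$.

Fix $\theta'\in(\theta,1/\alpha)$ and extend $\PP$ by the set $S$ of Lemma~\ref{lem:prange}. Given $(J,T,S)$, the string $\omega(0)$ is uniform on an affine space of dimension at least $N-|S|$. Given $J$, it therefore lies in any one ball with probability at most
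\[
\PP(|S|>\theta'M\mid J)+e^{h(1/k)N}2^{-(1-\alpha\theta')N}.
\]
By the Chernoff and Markov inequalities, this is exponentially small for most $J$ under $\PP$. Lemma~\ref{lem:prange} transfers both statements to uniform $J$.

\paragraph{(b) Slow mixing.} We give a short bottleneck argument; see~\cite{GKZ24,RPBK24} for general ones. Let $\Pi$ project onto the union of the balls. Let $Q$ project onto the strings within $\delta_0N/3$ of a subfamily of the centers. By (a), we can choose the subfamily so that $\Tr Q\rho_H\in[1/4,1/3]$.

Each Kraus operator $V$ of a channel $\Phi$ of range $\delta_0N/8$ satisfies $QV\Pi=VQ\Pi$. With $\rho'=\Pi\rho_H\Pi$, this gives $\Phi(Q\rho'Q)=Q\Phi(\rho')Q$. Now $\|\rho'-\rho_H\|_1\le2e^{-cN/2}$ and $\Phi(\rho_H)=\rho_H$, so
\[
\|\Phi(Q\rho_HQ)-Q\rho_HQ\|_1\le4e^{-cN/2}.
\]
The state $Q\rho_HQ/\Tr Q\rho_H$ thus moves by at most $16e^{-cN/2}$ per step. It starts at distance at least $4/3$ from $\rho_H$ in trace norm.

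\paragraph{(c) Stable algorithms.} We now average over the hypergraph too. Define
\[
f(z)=\sum_{\sigma\text{ center of }H_0^-}J_M\chi_M(\sigma)\Big(1-\frac{2d_H(z,\sigma)}{\delta_0N}\Big)_+ .
\]
The terms have disjoint supports, and $|f(z)-f(z')|\le\|z-z'\|_1/(\delta_0N)$. The sign $J_M$ is independent of $(H',e_M)$, so $f$ has mean zero under $\cA(H')$.

Next let $z\sim\mu_H$. By Lemmas~\ref{lem:prange} and~\ref{lem:gap} and exchangeability of the clauses, $\EE J_M\chi_M(z)\ge\theta-\delta-o(1)$. Also, with probability $1-o(1)$, some center $\sigma$ of $H_0^-$ lies within $\delta N/k$ of $z$.

Removing a clause changes each path weight by a factor of at most $e^\beta$. Letting $n\to\infty$ gives $\mu_H\le e^{2\beta}\mu_{H^-}$, where $H^-=H_0^--\Gamma\sum_iX_i$. Under $\mu_{H^-}$, the set $e_M$ is independent of $(z,\sigma)$. So the probability that $\sigma$ exists and $\chi_M(\sigma)\ne\chi_M(z)$ is at most $\delta$ under $\mu_{H^-}$, and at most $e^{2\beta}\delta$ under $\mu_H$. Hence
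\[
\EE f(z)\ge\theta-\delta-2e^{2\beta}\delta-\frac{2\delta}{\delta_0k}-o(1)\ge\frac\theta2 .
\]
It follows that $\EE W_1(\mu_H,\cA(H'))\ge\delta_0\theta/2$. The triangle inequality gives (c) with $\iota_*=\delta_0\theta/4$.\qed

\section{Mixing of the Block Dynamics}\label{sec:mix}

We now prove Proposition~\ref{prop:mix}. We take two independent samples and split the system into pieces that can be exchanged between them without changing their joint law. If all pieces are small, block updates can turn one sample into the other. Two-replica representations of this kind go back to~\cite{CMR98}. The second replica plays the role of the encoding in the canonical paths of~\cite{JS89}.

\subsection{Two Replicas}

In the free case, let $(y^r,T^r)$, $r=1,2$, be independent samples of $\pi_{w'}$. We write $w$ for $w'$ in exact formulas; all bounds are increasing in this parameter.

In the pinned case, draw $\cD=\cD_m$ from $\PP$, and then two independent paths given $\cD$. If $H_0$ has a center $\sigma$ within distance $R$ of $\omega(0)$, then it is unique, and we use it as the reference for both paths. This defines $(y^r,T^r)$ with $y^1=y^2$. The sets $T_i^r$ need not lie in $\cR$ in this case.

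Call spin $i$ \emph{active} at the times in $U_i=T_i^1\cup T_i^2$. A \emph{cell} is a pair $(a,t)$. Let $m_{a,t}$ be the number of spins of $e_a$ active at time $t$, and put
\[
v_{a,t}=4m_{a,t}-2\sum_{r=1}^2y^r_a\,\mathbf 1\{|e_a\cap A^r_t|\text{ is odd}\}\ \in[0,8m_{a,t}].
\]
\emph{Mark} each cell independently with probability $1-e^{-\tau v_{a,t}}$. By \eqref{eq:weight}, the joint weight of the replicas and the marks is
\begin{equation}\label{eq:joint}
\prod_i\Big[w^{j(T_i^1)+j(T_i^2)}e^{-4d_i\len U_i}\Big]\ \prod_ae^{\beta(y_a^1+y_a^2)}\prod_{(a,t)\text{ marked}}\big(e^{\tau v_{a,t}}-1\big).
\end{equation}
In the free case, probabilities are proportional to \eqref{eq:joint}. In the pinned case, they are proportional to \eqref{eq:joint} divided by $Z(\cD)$, the sum of $W_J$ over the paths consistent with $\cD$.

Join spin $i\in e_a$ to clause $a$ if $(a,t)$ is marked for some $t\in U_i$. We call the components of this bipartite graph \emph{pieces}. The number $v_{a,t}$ at a marked cell depends only on variables in the piece of $a$. Hence exchanging the two replicas on the spins and clauses of one piece preserves \eqref{eq:joint}, the marks and the pieces. It also preserves the pinned values, since the replicas agree on them.

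\begin{proposition}\label{prop:clusters}
On a typical hypergraph, with probability at least $1-N^{-9}$, the pieces are defined and each has at most $L$ spins.
\end{proposition}

\subsection{From Small Pieces to Mixing (Proof of Proposition~\ref{prop:mix})}

Fix the law $\pi$ and its state space $\Omega$; in the pinned case, this means fixing $\cD$. Let $\gamma(x,x')$ be the probability of the event in Proposition~\ref{prop:clusters}, given that the replicas are $x,x'$. Put $\bar\eps=1-\EE\gamma$. The Dirichlet form of the dynamics is $\cE(f)=\sum_A\EE_\pi(f-E_Af)^2$, where $E_A$ averages over the update of block $A$.

List the $N+M$ spins and clauses. At step $l$, exchange the piece whose first vertex is the $l$-th one, if there is such a piece. Each step preserves the joint law, and together the steps turn $x$ into $x'$. If the pieces are small, each step changes the first replica only on the variables of one block $A$. It therefore leaves $E_Af$ unchanged, so its squared effect on $f$ has expectation at most $4\cE(f)$ on that event. By Cauchy--Schwarz,
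\[
\EE\big[\gamma(x,x')(f(x)-f(x'))^2\big]\le\Lambda\,\cE(f),\qquad\Lambda=4(N+M)^2 .
\]

Let $\Omega_0=\{x:\EE_{x'}\gamma(x,x')\ge3/4\}$, so that $\pi(\Omega_0^c)\le4\bar\eps$. For $x,x''\in\Omega_0$ we have $\EE_{x'}\min\{\gamma(x,x'),\gamma(x'',x')\}\ge1/2$. Passing from $x$ to $x''$ through $x'$ gives
\begin{equation}\label{eq:poincare}
\EE\big[\mathbf 1\{x,x''\in\Omega_0\}(f(x)-f(x''))^2\big]\le8\Lambda\,\cE(f).
\end{equation}

This is a weak Poincar\'e inequality, of the kind used for annealing in~\cite{HMRW24}. We combine it with entropy dissipation, as in~\cite{LMRRW24}. Let $P_t(x_0,\cdot)$ be the law at time $t$, and let $f_t$ be its density with respect to $\pi$. Relative entropy decreases at rate at least $4\cE(\sqrt{f_t})$. So for $x_0\sim\pi$ and $t$ uniform in $[0,N^{24}]$,
\[
\EE\,\cE(\sqrt{f_t})\le\frac{\ln|\Omega|}{4N^{24}} .
\]
Apply \eqref{eq:poincare} to $\sqrt{f_t}$ and use Cauchy--Schwarz:
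\[
d_\TV(P_t(x_0,\cdot),\pi)\le\tfrac12\EE|f_t(x)-f_t(x'')|\le\sqrt{8\Lambda\,\cE(\sqrt{f_t})}+P_t(x_0,\Omega_0^c)+\pi(\Omega_0^c).
\]
The left side is nonincreasing in $t$, and $\ln|\Omega|=O(N^4)$. At time $N^{24}$, its mean over $x_0$ is therefore at most $O(N^{-9})+8\bar\eps$. By Proposition~\ref{prop:clusters}, the mean of $\bar\eps$ is at most $N^{-9}$.\qed

\subsection{The Cost of a Piece}

We bound the probability of a piece by erasing it. In the pinned case this changes the data, so we first control $Z(\cD)$.

\begin{lemma}\label{lem:finite}
Changing one pinned value of spin $i$ changes $Z(\cD)$ by a factor of at most $C\bar d_i^{\,2}$. Changing one sign $J_a$ changes it by a factor of at most $e^{2\beta}$.
\end{lemma}

\begin{proof}
The second claim holds path by path. For the first, let the value be pinned at time $t_0$, and put $l=\lceil1/(\tau\bar d_i)\rceil$. Then $1/\bar d_i\le l\tau\le2/\bar d_i<\beta/2$. Fix the whole path except for $\omega_i(t)$ with $|t-t_0|<l$. The exponential factor of $W_J$ then varies by at most $e^{4l\tau d_i}\le e^8$.

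For each value of $\omega_i(t_0)$, the sum of the jump weights in this window is a product of two entries of $(I+wX)^l$. This matrix is proportional to $I+\tanh(l\tau\Gamma)X$. The ratio is thus at most $e^8\coth^2(l\tau\Gamma)\le C\bar d_i^{\,2}$.
\end{proof}

In the free case, let $\cG$ be the event that both replicas have diameter at most $R$. In the pinned case, let $\cG$ be the event that the reference exists and $|A_t^r|\le R$ for all $r,t$. Each pinned replica has law $\PP$ jointly with $J$. So in both cases, Lemmas~\ref{lem:confine} and~\ref{lem:gap} with $\delta=e^{-16}/2$ show that $\cG$ fails with probability at most $e^{-cN}$.

Let $\PP'$ be the law of the replicas and marks conditioned on $\cG$. In the pinned case we also condition on $\sigma$, but $J$ and the pinned values remain random. Two operations preserve the conditioning:
\begin{enumerate}[label=(\roman*)]
\item \emph{Erasing} a piece: set $T^1_i=T^2_i=\emptyset$ on its spins, and remove all marks from its clauses.
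\item \emph{Raising} a sign $y_a^r$ from $-1$ to $+1$ on a clause without marks. In the pinned case we raise it in both replicas.
\end{enumerate}
For (ii), note that raising a sign cannot decrease $H_0(z)-H_0(\sigma)$ for any $z$. So $\sigma$ remains a center.

Let $A\subseteq[N]$ and $\bT=(T_i^1,T_i^2)_{i\in A}$. From now on, $m_{a,t}$, $A_t^r$ and $s_a^r$ are computed from $\bT$ alone. Let $\Conn(\bT)$ be the probability that $A$ lies in one piece when the cells are marked independently with probabilities $1-e^{-8\tau m_{a,t}}$. Put $\pin(i)=|T_i^1\cap T_i^2\cap\{0,n/2\}|$.

\begin{lemma}\label{lem:peierls}
There is $b_0=b_0(\beta)>0$ such that, for $0<b\le b_0$ and $|A|\ge2$,
\[
\PP'(A\text{ is the spin set of a piece})\le e^{16\beta bD\low(A)}\sum_{\bT}\Conn(\bT)\prod_{i\in A}F_i,
\]
where $F_i=(C\bar d_i^{\,2})^{\pin(i)}\,g_{2b\bar d_i}(T_i^1)\,g_{2b\bar d_i}(T_i^2)$.
\end{lemma}

\begin{proof}
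Fix a value of $\bT$ that can occur on $\cG$.

\emph{Step 1: erasing.} Consider an outcome in which $A$ is the spin set of a piece and carries $\bT$. It is determined by the erased outcome $\xi$ and the set $\mathcal M$ of erased marks. The set $\mathcal M$ connects $A$, and it lies on clauses that have no marks in $\xi$. No spin outside $A$ is active in a cell of $\mathcal M$, and no spin of $A$ is active in any other marked cell. By \eqref{eq:joint} and Lemma~\ref{lem:finite}, the outcome has probability at most
\[
\PP'(\xi)\cdot B(\bT)\cdot e^{-4\tau\sum_{a,t}m_{a,t}}\prod_{(a,t)\in\mathcal M}\big(e^{\tau v_{a,t}}-1\big),
\qquad B(\bT):=\prod_{i\in A}(C\bar d_i^{\,2})^{\pin(i)}w^{j(T_i^1)+j(T_i^2)} .
\]
Here $v_{a,t}$ is computed from $\bT$ and the signs of $\xi$.

Now sum over $\mathcal M$. Since $v_{a,t}\le8m_{a,t}$, the sum of the last product is at most $\Conn(\bT)\prod e^{\tau v_{a,t}}$, where this product runs over all cells of the clauses without marks in $\xi$. Each such clause then contributes $\exp(-2\sum_ry_a^rs_a^r)$. Each other clause contributes $\exp(-4\tau\sum_tm_{a,t})\le\exp(-2\sum_rs_a^r)$.

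Put $\tilde y_a^r=y_a^r$ if clause $a$ has no marks, and $\tilde y_a^r=1$ otherwise. Summing over all $\xi$, the contribution of $\bT$ is at most
\begin{equation}\label{eq:erase}
B(\bT)\,\Conn(\bT)\,\Psi,\qquad\Psi:=\EE'\exp\Big(-2\sum_{a,r}\tilde y_a^rs_a^r\Big).
\end{equation}
In this expectation the numbers $s_a^r$ are fixed.

\emph{Step 2: the signs are biased.} The variables $\tilde y$ are indexed by $(a,r)$ in the free case, and by $a$ in the pinned case. Raising a sign changes exactly one of them, from $-1$ to $+1$. In the free case it multiplies the probability by $e^{2\beta}$. In the pinned case it multiplies \eqref{eq:joint} by $e^{4\beta}$ and $Z(\cD)$ by at most $e^{2\beta}$.

So in both cases, each $\tilde y_l$ equals $-1$ with probability at most $1/(1+e^{2\beta})$ given all the others. For any numbers $x_l\ge0$, it follows that
\begin{equation}\label{eq:dominate}
\EE'\exp\Big(-\sum_lx_l\tilde y_l\Big)\le\prod_l\frac{\cosh(\beta-x_l)}{\cosh\beta}.
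\end{equation}

\emph{Step 3: bounding $\Psi$.} Put
\[
Y=\sum_{i\in A}\bar d_i(\len T_i^1+\len T_i^2)-8\beta D\low(A).
\]
In the free case, apply \eqref{eq:dominate} with $x=2s_a^r$. This gives $\Psi\le1$. On $\cG$, all the sets $A_t^r\triangle A_{t'}^r$ have size at most $R$. So \eqref{eq:cosh}, \ref{G1} and \eqref{eq:pairs} also give $\Psi\le\exp(-\beta Y/(4\cosh\beta))$.

In the pinned case, the coefficient $2(s_a^1+s_a^2)$ may be too large for \eqref{eq:dominate} to help. We use instead that $\sigma$ is a center. Write $\sigma^\Delta$ for $\sigma$ flipped on $\Delta$. Since $|A_t^r|\le R\le\delta_0N$, every outcome of $\PP'$ satisfies
\[
\sum_{a,r}\tilde y_as_a^r\ \ge\ \sum_{a,r}y_as_a^r=\frac\tau2\sum_{r,t}\big(H_0(\sigma^{A_t^r})-H_0(\sigma)\big)\ \ge\ 0 .
\]
The random variable in $\Psi$ is therefore at most $1$, and so at most its own fourth root. Apply \eqref{eq:dominate} with $x_a=(s_a^1+s_a^2)/2\le\beta$. Convexity gives $\ln\cosh(\beta-x)\le(1-x/\beta)\ln\cosh\beta$ on $[0,\beta]$. Using $\sum_as_a^r=\tau\sum_t\odd(A_t^r)$ and \ref{G1}, we obtain
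\[
\Psi\le\exp\Big(-\frac{\ln\cosh\beta}{2\beta}\sum_{a,r}s_a^r\Big)\le\exp\Big(-\frac{\ln\cosh\beta}{8\beta}\,Y\Big).
\]

In both cases $\Psi\le\min(1,e^{-2b_0Y})\le e^{-2bY}$ for a suitable $b_0$. Insert this in \eqref{eq:erase} and sum over $\bT$.
\end{proof}

\subsection{Summing over Pieces (Proof of Proposition~\ref{prop:clusters})}

Take $b=\min\{b_0,1/(3200\alpha\beta)\}$, and let $\ell>L$. The spin set $A$ of a piece is connected. So if $|A|=\ell$, then \ref{G3} bounds the prefactor in Lemma~\ref{lem:peierls} by $k^{\ell/2}$. We claim that
\begin{equation}\label{eq:trees}
\sum_{|A|=\ell}\ \sum_{\bT}\Conn(\bT)\prod_{i\in A}F_i\le N\,C^\ell\,k^{-(\ell-1)} .
\end{equation}
Given this, a piece with more than $L$ spins has $\PP'$-probability at most $Nk\sum_{\ell>L}(C/\sqrt k)^\ell$. For large $k$ this is at most $N^{-10}$. Adding the probability that $\cG$ fails proves the proposition.

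\emph{Reduction to trees.} A \emph{token} is a triple $(i,a,t)$ with $i\in A\cap e_a$ and $t\in U_i$. We call $i$ its owner. Let each token be present independently with probability $1-e^{-8\tau}\le8\tau$, and mark the cells that hold a token. These are the marks that define $\Conn(\bT)$.

Join each present token $(i,a,t)$ to all spins of $A\cap e_a$ active at time $t$, and to all other present tokens on clause $a$. If $A$ lies in one piece, this graph is connected. The edges from tokens to their owners form a forest. Extend it to a spanning tree, which adds $\ell-1$ edges, and delete the tokens that are leaves. Each remaining token meets an added edge, so at most $2\ell$ tokens remain.

Hence the left side of \eqref{eq:trees} is at most the sum, over such trees, of $(8\tau)^{\#\text{tokens}}\prod_iF_i$. Root each tree at a spin and order the children of each vertex. To compensate for the ordering, we may divide by $c_i!$ for each spin $i$ with $c_i$ children. There are at most $C^\ell$ shapes, where a shape records the ordered tree, which vertices are tokens, and which edges are owner edges.

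\emph{Summing over labels.} Fix a shape. Label spins by $(i,T_i^1,T_i^2)$ and tokens by $(a,t)$. Keep only the constraints between a vertex and its parent, and sum from the leaves to the root.
\begin{itemize}
\item A token whose parent is a token has the same clause and any time. It contributes $8\tau n=8\beta$.
\item The $c_i$ children of a spin $i$ are tokens. Together they contribute
\[
\frac{(8d_i\len U_i)^{c_i}}{c_i!}\le(8/b)^{c_i}e^{b\bar d_i\len U_i}.
\]
The factors $(8/b)^{c_i}$ multiply to at most $C^\ell$. Absorbing the exponential into $F_i$ leaves at most $F_i'=(C\bar d_i^{\,2})^{\pin(i)}g_{b\bar d_i}(T_i^1)\,g_{b\bar d_i}(T_i^2)$.
\item A spin $i$ whose parent is the token $(a,t)$ must have $i\in e_a$ and $t\in U_i$. We sum $F_i'$ using Lemma~\ref{lem:spin}. The terms with $\pin(i)=0$ sum to at most $C\bar d_i^{\,-2}$, because $t\in U_i$. The terms with $\pin(i)=p\in\{1,2\}$ sum to at most $C\bar d_i^{\,2p}\,\bar d_i^{\,-4p}\le C\bar d_i^{\,-2}$. There are $k$ choices of $i$, and $\bar d_i\ge k$. So this spin contributes at most $C/k$.
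\item The root contributes $\sum_i\sum_{T_i^1,T_i^2}F_i'\le CN$.
\end{itemize}
Multiplying these factors gives \eqref{eq:trees}.\qed

\appendix

\section{Properties of the Hypergraph (Proof of Lemma~\ref{lem:graph})}

\paragraph{\ref{G1}.} Fix $A$ of size $s\le R$. Put $x=ks/N\le e^{-16}$ and $n_a=|e_a\cap A|$. Then
\[
\sum_{i\in A}d_i-\odd(A)=2\sum_a\lfloor n_a/2\rfloor .
\]
Since $\Pr(n_a=l)\le x^l/l!$, we have $\EE\,x^{-\lfloor n_a/2\rfloor}\le1+x$. By Markov's inequality, the displayed quantity exceeds $Ds/4$ with probability at most $e^{Ds}x^{Ds/8}\le x^{Ds/16}$.

There are at most $(ek/x)^s$ sets of size $s$. The base $ek\,x^{D/16-1}$ is at most $1/2$, and it tends to zero for each fixed $s$. So the union bound is $o(1)$. Finally, $d_i-D/4\ge\bar d_i/4$ if $d_i\ge D/2$, and $d_i-D/4\ge\bar d_i/4-D$ otherwise.

\paragraph{\ref{G2}.} For $|A|=s$ in the stated range, $\odd(A)$ is binomial. Its success probability is
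\[
\tfrac12\big(1-(1-2s/N)^k\big)+O(k^2/N)\ge0.4\min(ks/N,1).
\]
By Chernoff's bound, the lower bound on $\odd(A)$ fails with probability at most $e^{-\min(ks,N)/20}$. The upper bound on $|\partial A|$ fails with probability at most $e^{-Ds/3}$. For small $\delta_1$ and large $k$, we have $\binom Ns\le e^{\min(ks,N)/40}$ throughout the range.

\paragraph{\ref{G3}.} A connected set of $\ell$ spins is spanned by a tree in the incidence graph that uses fewer than $\ell$ clauses. A clause contains $l$ given spins with probability at most $(k/N)^l$. Counting ordered trees, the expected number of such trees is at most $N(4D)^{2\ell}$.

Fix $m\le N/k^{3/2}$ spins and at least $0.99\alpha N$ clauses. The number of these clauses that meet these spins is binomial with mean at least $0.98mD$. It is at most $mD/2$ with probability at most $e^{-mD/10}$.

Taking $m=\lceil N/k^2\rceil$ and a union bound shows that $\low([N])<N/k^2$ with high probability. This settles $\ell\ge N/k$. For $L\le\ell<N/k$, take $m=\lceil100\ell(\ln k)/k\rceil$ and use the clauses outside the tree. The expected number of violations is at most
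\[
\sum_{\ell\ge L}N(4D)^{2\ell}\,2^\ell\,k^{-10\ell}=o(1).
\]

\paragraph{\ref{G4}.} Given a spanning tree of $A$ as above, $\EE\,2^{|\partial A|}\le2^\ell(1+k\ell/N)^M\le(2e^D)^\ell$. Sum over the trees with $\ell\le L$ and apply Markov's inequality.\qed

\section{The Free Energy (Proof of Lemma~\ref{lem:free})}

We follow the decomposition of Manai and Warzel~\cite{MW20}, which was used for dense $p$-spin models in~\cite{KMW25}. It is enough to prove the bound with error $C\eps$, for small $\eps$.

Let $\cL=\{z:H_0(z)<-\eps M\}$, and join two points of $\cL$ if their distance is at most $2$. Choose $\delta\le\min(\eps^2,1/4)$ with $h(\delta)\le\eps^2/4$, and put $m=\lceil6/\eps^2\rceil$. We claim that, with high probability, every component of $\cL$ has diameter at most $\delta N$.

Otherwise some component contains points $z_0,\dots,z_m$ with $|d_H(z_0,z_l)-3^{-l}\delta N|\le1$ for $1\le l\le m$. Fix any tuple with these distances, and let $\Delta_l$ be the set where $z_l$ differs from $z_0$. The symmetric difference of any nonempty family of the $\Delta_l$ has size between $3^{-m-1}\delta N$ and $N/4$. So all nontrivial Fourier coefficients of the law of $(\chi_a(z_0)\chi_a(z_l))_{l=1}^m$ are below $2^{-m}$ in absolute value when $k$ is large.

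This vector therefore takes each value with probability at most $2\cdot2^{-m}$. The same is true of $(J_a\chi_a(z_l))_{l=1}^m$, which differs from it by an independent sign. By Hoeffding's inequality, $z_1,\dots,z_m$ all lie in $\cL$ with probability at most $2^Me^{-m\eps^2M/2}$. There are at most $2^Ne^{mh(\delta)N}$ tuples, and $N\le M$. The union bound is at most $e^{(2\ln2-3/2)M}=o(1)$, which proves the claim.

The operator $\sum_iX_i$ is the adjacency matrix of the cube. Write it as $V_1+V_2$, where $V_1$ contains the edges with an endpoint in $\cL$. By the claim, each component of $V_1$ lies in a ball of radius $\delta N+1$. Orient its edges away from the center of that ball. Out-degrees are at most $N$ and in-degrees are at most $\delta N+1$. So $\|V_1\|\le2\sqrt{N(\delta N+1)}\le3\eps N$, and
\[
H\succeq H_0\mathbf 1_{\cL}-\Gamma V_2-(\alpha+3\Gamma)\eps N .
\]
The first two terms act on orthogonal subspaces, and $0\le V_2\le\sum_iX_i$ entrywise. Hence
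\[
\Tr e^{-\beta H}\le e^{C\eps N}\Big(\sum_ze^{-\beta H_0(z)}+(2\cosh\beta\Gamma)^N\Big).
\]
By Markov's inequality, the sum over $z$ is at most $N2^N(\cosh\beta)^M$ with high probability.\qed

\end{document}
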